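# Totally Asymptotically Nonexpansive Mappings without Fixed Points in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\{\nu_n\}$ be any positive null sequence, and let $\zeta$ be any continuous strictly increasing function with $\zeta(0)=0$ and $\zeta(t)/t\to\infty$ as $t\to0^+$. We construct a reflexive Banach space with normal structure and a fixed point free, uniformly asymptotically regular self-mapping $T$ of a bounded closed convex subset such that
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)\qquad(n\ge1).$$
Hence neither Kirk's normal structure theorem nor the recent fixed point theorem for reflexive spaces extends to continuous mappings of asymptotically nonexpansive type. In contrast, a closed, uniformly asymptotically regular, totally asymptotically nonexpansive self-mapping of a weakly compact convex set has a fixed point if the space has an equivalent asymptotically uniformly smooth norm. For $\zeta(t)=t$ we give a counterexample on a weakly compact convex set in a nonreflexive space with normal structure. The reflexive case with $\zeta(t)=t$ is not settled.

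**MSC:** 47H10; 47H09; 46B20

**Keywords:** totally asymptotically nonexpansive mappings; mappings of asymptotically nonexpansive type; normal structure; reflexive Banach spaces

## 1. Introduction

We first recall the classes of mappings under study. Let $C$ be a nonempty bounded closed convex subset of a real Banach space $E$. A *gauge* is a continuous strictly increasing function $\zeta:[0,\infty)\to[0,\infty)$ with $\zeta(0)=0$. A mapping $T:C\to C$ is *totally asymptotically nonexpansive* [1] if there are a gauge $\zeta$ and nonnegative null sequences $\{\nu_n\},\{\mu_n\}$ such that
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n,\quad\forall x,y\in C,\ n\ge1.\tag{1.1}$$
The choice $\nu_n=\mu_n=0$ gives the nonexpansive mappings. The choice $\zeta(t)=t$, $\mu_n=0$ gives the *asymptotically nonexpansive* mappings [2]:
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad k_n\to1.\tag{1.2}$$
Since $C$ is bounded, $T$ is totally asymptotically nonexpansive exactly when
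$$\limsup_{n\to\infty}\ \sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le0.\tag{1.3}$$
Continuous mappings satisfying (1.3) are called *asymptotically nonexpansive in the intermediate sense* [3]. They are of *asymptotically nonexpansive type* [4], that is,
$$\limsup_{n\to\infty}\ \sup_{y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\le0,\quad\forall x\in C.\tag{1.4}$$

Many algorithms have been designed for these mappings and for their Bregman analogues. In reflexive Banach spaces, strong convergence theorems for the Bregman class were given by Chang et al. [5], and by Jantakarn and Kaewcharoen [6] for closed, uniformly asymptotically regular mappings. Such theorems assume that the fixed point set $F(T)$ is nonempty. We ask whether, for the norm condition (1.1), reflexivity guarantees this.

In 1965, Kirk [7] proved that nonexpansive self-mappings of $C$ have fixed points when $E$ is reflexive and has normal structure. In 1972, Goebel and Kirk [2] obtained fixed points under (1.2) in uniformly convex spaces. In 1974, Kirk [4] extended their theorem to continuous mappings satisfying (1.4).

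In 1991, Xu [8] treated nearly uniformly convex spaces, and in 2002, Li and Sims [9] treated spaces with uniform normal structure. Whether normal structure and weak compactness suffice, under (1.4) or under (1.2), is a long-standing question; see [9, 10].

In 2012, Wiśnicki [10] showed that the *super* fixed point property for nonexpansive mappings is equivalent to the same property for continuous mappings satisfying (1.3). In 2026, a preprint of OpenAI [11] established the fixed point property for nonexpansive mappings in every reflexive space, and [12] treated weakly compact sets in spaces isomorphic to $c_0$. Together, [10] and [11] settle the continuous case of (1.3) in superreflexive spaces. This suggests that the same might hold in all reflexive spaces.

We show that it does not, even in the presence of normal structure. In our counterexample (Theorem 3.1), $\mu_n=0$, the numbers $\nu_n>0$ tend to zero as fast as desired, and $\zeta$ is any gauge with infinite slope at $0$. The mapping is closed and uniformly asymptotically regular, as in [6]. Theorem 3.4 shows that such a mapping cannot exist in a reflexive space with an equivalent asymptotically uniformly smooth norm. Example 4.1 answers the normal structure question for (1.2) negatively on weakly compact sets, but in a nonreflexive space. We do not decide whether (1.2) forces a fixed point in every reflexive space. None of our proofs uses [11] or [12].

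The closest earlier counterexamples are Alspach's isometry of a weakly compact convex subset of $L^1$ [13] and Lin's uniformly asymptotically regular mapping in $\ell_2$ [14]. We use Alspach's idea of replacing a function by its subgraph to build a nonexpansive mapping in $L^1$ whose iterates forget any finite set of coordinates. We then move this mapping to a reflexive space. The use of double limits and interpolation for almost Lipschitz embeddings into reflexive spaces is due to Kalton [15]; see also [16]. The additional task here is to extend the mapping to the convex hull of the embedded set while controlling all its iterates, and the forgetting property makes this possible. The positive result rests on the concentration argument of Kalton and Randrianarivony [17].

## 2. Preliminaries

This section collects the definitions and lemmas needed later. We write $B_E$ for the closed unit ball of $E$, $N^*$ for the dual of a norm $N$, and $\rightharpoonup$ for weak convergence.

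**Definition 2.1.** A mapping $T:C\to C$ is

(a) *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$;

(b) *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$.

**Definition 2.2.** A norm $N$ on $E$ is

(a) *locally uniformly convex* if $z_j\to z$ whenever
$$2N(z)^2+2N(z_j)^2-N(z+z_j)^2\to0;\tag{2.1}$$

(b) *uniformly convex in every direction* if $x_j-y_j\to0$ whenever $N(x_j)=N(y_j)=1$, $N(x_j+y_j)\to2$ and all $x_j-y_j$ are multiples of one vector;

(c) *asymptotically uniformly smooth* if for each $\theta>0$ there is $t>0$ with the following property: for every unit vector $u$ there is a closed finite-codimensional subspace $Z$ such that $N(u+z)\le1+\theta N(z)$ for all $z\in Z$ with $N(z)\le t$.

**Remark 2.3.** We use the following standard facts [18, 19].

(1) Suppose that $N^2=\sum_k\varepsilon_k\pi_k^2$, where $\varepsilon_k>0$ and the $\pi_k$ are seminorms. Then (2.1) implies (2.1) for each $\pi_k$, and hence $\pi_k(z_j)\to\pi_k(z)$ and $\pi_k(z+z_j)\to2\pi_k(z)$. In particular, adding the square of a continuous seminorm to $N^2$ preserves local uniform convexity.

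(2) If $N^*$ is locally uniformly convex, then $N$ is Fréchet differentiable away from $0$.

(3) If $J:E\to\ell_2$ is bounded, linear and injective, then $(N(z)^2+\|Jz\|_2^2)^{1/2}$ is uniformly convex in every direction. Such a norm has normal structure.

**Lemma 2.4.** [20] *A bounded set $W\subset\ell_\infty(\Gamma)$ is relatively weakly compact if and only if*
$$\lim_i\lim_jw_i(g_j)=\lim_j\lim_iw_i(g_j)$$
*for all sequences $\{w_i\}\subset W$ and $\{g_j\}\subset\Gamma$ for which both iterated limits exist.*

**Lemma 2.5.** [21] *Let $V$ be a weakly compact absolutely convex subset of a Banach space $Y$. There is a reflexive Banach space $E$, continuously included in $Y$, such that $V\subset B_E$.*

If $Y$ is separable, so is $E$, because $B_E$ is then weakly compact and weakly metrizable. If $V\subset B_Y$, we can also arrange $B_E\subset B_Y$ by taking the maximum of the two norms.

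**Lemma 2.6.** (Asplund averaging [22]) *Let $N_-\le N_+$ be equivalent norms on a reflexive space such that $N_+$ and $N_-^*$ are locally uniformly convex. There is a norm $N$ with $N_-\le N\le N_+$ such that $N$ and $N^*$ are locally uniformly convex.*

The next lemma adapts Kadec's renorming argument (see [18]) so that prescribed weakly null sets are almost unaffected.

**Lemma 2.7.** *Let $(E,|\cdot|)$ be separable and reflexive, and let $\kappa_n>1$. Let $W_n\subset B_E$ and $G_n\subset B_{E^*}$ be nonempty sets such that*
$$\sup_{w\in W_n}|\langle x^*,w\rangle|\to0\quad(x^*\in E^*),\qquad\sup_{g\in G_n}|\langle g,z\rangle|\to0\quad(z\in E).$$
*Then there is a locally uniformly convex, Fréchet differentiable norm $N$ such that, for all $n$,*
$$\tfrac12|\cdot|^2\le N^2\le2|\cdot|^2,\qquad N^2\le\kappa_n\ \text{on }W_n,\qquad(N^*)^2\le\kappa_n\ \text{on }G_n.\tag{2.2}$$

*Proof.* Take a dense sequence $\{x_k^*\}$ in $E^*$ and increasing finite-dimensional subspaces $E_k$ with dense union in $E$. Put
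$$u_k(z)=\max\{|z|,|\langle x_k^*,z\rangle|\},\qquad v_k(z)=\max\Big\{\operatorname{dist}(z,E_k),\ \sup_{n\ge k}\sup_{g\in G_n}|\langle g,z\rangle|\Big\}.$$
List all these seminorms as $\pi_1,\pi_2,\dots$, and choose $M_k\ge1$ with $\pi_k\le M_k|\cdot|$. For each $k$ there is $n_k$ such that, for $n\ge n_k$, we have $\pi_k\le1$ on $W_n$ and $|\langle g,\cdot\rangle|\le\pi_k$ for all $g\in G_n$. Set
$$\eta_n=\min\{\tfrac12,1-\kappa_n^{-1}\},\qquad\varepsilon_k=2^{-k}M_k^{-2}\min_{n\le n_k}\eta_n,$$
$$N_1^2=\Big(1-\sum_k\varepsilon_k\Big)|\cdot|^2+\sum_k\varepsilon_k\pi_k^2.$$
For fixed $n$ we have $\sum_{k:\,n_k>n}\varepsilon_kM_k^2\le\eta_n$. Hence $N_1^2\le1+\eta_n\le\kappa_n$ on $W_n$, and $N_1(z)^2\ge(1-\eta_n)\langle g,z\rangle^2$ for $g\in G_n$. Thus $N_1$ satisfies (2.2).

Suppose that (2.1) holds for $N_1$. By Remark 2.3(1), $\{z_j\}$ is bounded and $\limsup_j\operatorname{dist}(z_j,E_k)\le v_k(z)$. Since $v_k(z)\to0$, the sequence is relatively compact. A cluster point $z'$ satisfies $|z+z'|=2|z|$ and, by density,
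$$\max\{|z'|,|\langle x^*,z'\rangle|\}=\max\{|z|,|\langle x^*,z\rangle|\},\quad\forall x^*\in E^*.$$
Scaling $x^*$ gives $|\langle x^*,z'\rangle|=|\langle x^*,z\rangle|$ for all $x^*$. Therefore $z'=\pm z$, and so $z'=z$. Thus $N_1$ is locally uniformly convex.

The hypotheses and (2.2) are symmetric in $E$ and $E^*$. So there is also a norm $N_2$ satisfying (2.2) whose dual is locally uniformly convex. Define $N_\pm$ by
$$N_+^2=\tfrac12(N_1^2+N_2^2),\qquad(N_-^*)^2=\tfrac12\big((N_1^*)^2+(N_2^*)^2\big).$$
The Cauchy–Schwarz inequality gives $N_-\le N_+$. The norm $N$ from Lemma 2.6 satisfies (2.2), because $N\le N_+$ and $N^*\le N_-^*$. It is Fréchet differentiable by Remark 2.3(2). ∎

For an infinite set $\mathbb M\subset\mathbb N$, let $[\mathbb M]^k$ be the set of strictly increasing $k$-tuples from $\mathbb M$. We include the proof of the following form of the argument in [17].

**Lemma 2.8.** *Let $E$ have an equivalent asymptotically uniformly smooth norm, let $C\subset E$ be weakly compact, and let $L,\varepsilon>0$. There is $k$ with the following property. Suppose that $h:[\mathbb M]^k\to C$ changes by at most $L/k$ when one entry is changed. Then there is $h_0$ in the weak closure of the range of $h$ such that $\|h(m_1,\dots,m_k)-h_0\|\le\varepsilon$ for some tuples with arbitrarily large $m_1$.*

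*Proof.* We may assume that the given norm is asymptotically uniformly smooth. Put $\theta=\varepsilon/(4L)$, take $t$ from Definition 2.2(c), and choose $k$ with $L/k<\min\{1,t\}\varepsilon/4$.

Fix a free ultrafilter on $\mathbb M$. Put $h_k=h$, and let $h_{i-1}$ be the weak limit of $h_i$ in its last variable along this ultrafilter. By weak lower semicontinuity, $d_i=h_i-h_{i-1}$ has norm at most $L/k$. It tends weakly to $0$ in $m_i$, so its distance to any closed finite-codimensional subspace tends to $0$.

Suppose that $m_1,\dots,m_{i-1}$ are chosen, and put $u=h_{i-1}-h_0$. If $\|u\|<\varepsilon/4$, then $\|u+d_i\|\le\varepsilon/2$ for every $m_i$. Otherwise Definition 2.2(c) gives arbitrarily large $m_i$ with $\|u+d_i\|\le\|u\|+2\theta L/k$. After $k$ steps, $\|h_k-h_0\|\le\varepsilon/2+2\theta L=\varepsilon$. ∎

## 3. Main Results

We first construct the counterexample and draw its consequences. We then prove the positive result.

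**Theorem 3.1.** *Let $\{\nu_n\}$ be a sequence of positive numbers tending to $0$, and let $\zeta$ be a gauge with $\lim_{t\to0^+}\zeta(t)/t=\infty$. There exist a separable reflexive Banach space $E$, a nonempty closed convex set $C\subset E$ of diameter at most $4$, and a mapping $T:C\to C$ such that:*

(i) *the norm of $E$ is uniformly convex in every direction, locally uniformly convex and Fréchet differentiable; in particular, $E$ has normal structure;*

(ii) *$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)$ for all $x,y\in C$ and $n\ge1$;*

(iii) *$T$ is uniformly asymptotically regular;*

(iv) *$F(T)=\emptyset$.*

*Proof.* The proof has six steps.

**Step 1:** We construct a nonexpansive mapping in $L^1$ whose iterates forget the initial coordinates.

Give $\Omega=[-1,1]^{\mathbb N}$ the product of the uniform probability measures, and denote the coordinates by $t_1,t_2,\dots$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2=L^2(\Omega)$. The set
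$$K=\Big\{a\in L^2:\ |a|\le1,\ \int_\Omega a=0\Big\}$$
is convex and weakly compact. For $j\ge0$, let $Q_j$ be the conditional expectation given $t_{j+1},t_{j+2},\dots$. Then $Q_0=I$ and $Q_iQ_j=Q_{\max\{i,j\}}$. Also $\|Q_ja\|_2\to0$ for $a\in K$, as one sees by approximating $a$ by mean zero functions of finitely many coordinates.

For $a\in K$ define
$$R_ia=\operatorname{sgn}(Q_ia-t_i)\quad(i\ge1),\qquad Ua=\sum_{i=1}^\infty2^{-i}R_ia.$$
For $r,r'\in[-1,1]$ we have
$$\frac12\int_{-1}^1\operatorname{sgn}(r-t)\,dt=r,\qquad\frac12\int_{-1}^1|\operatorname{sgn}(r-t)-\operatorname{sgn}(r'-t)|\,dt=|r-r'|.\tag{3.1}$$
Since $Q_ia$ is independent of $t_i$, it follows that
$$|R_ia|=1\ \text{a.e.},\qquad Q_iR_ia=Q_ia,\qquad\|R_ia-R_ia'\|_1=\|Q_i(a-a')\|_1.\tag{3.2}$$
In particular, $R_i$ and $U$ map $K$ into $K$. Moreover, $Q_jR_ia=Q_ja$ for $i\le j$, and $Q_jR_ia=R_ia$ for $i>j$. Hence
$$Q_jUa=(1-2^{-j})Q_ja+\sum_{i>j}2^{-i}R_ia,\qquad j\ge0.\tag{3.3}$$
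By (3.2) and (3.3),
$$\|Q_j(Ua-Ua')\|_1\le\sum_{i\ge1}2^{-i}\|Q_{\max\{i,j\}}(a-a')\|_1.\tag{3.4}$$

Let $I_1,I_2,\dots$ be independent random integers with $\mathbb P(I_l=i)=2^{-i}$ for $i\ge1$, and put $J_n=\max\{I_1,\dots,I_n\}$. Define a seminorm on $L^2$ by
$$q_n(h)=\sum_{j\ge1}\mathbb P(J_n=j)\,\|Q_jh\|_1\le\|h\|_1.$$
Iterating (3.4), and using $J_n\to\infty$ almost surely, we obtain
$$\|U^na-U^na'\|_1\le q_n(a-a'),\qquad\lim_{n\to\infty}q_n(a)=0,\qquad\forall a,a'\in K.\tag{3.5}$$
By (3.3), $\|Q_j(Ua-a)\|_1\le2\cdot2^{-j}=2\,\mathbb P(I_{n+1}>j)$. Therefore, by symmetry of $I_1,\dots,I_{n+1}$,
$$\|U^{n+1}a-U^na\|_1\le q_n(Ua-a)\le2\,\mathbb P(I_{n+1}>J_n)\le\frac2{n+1}.\tag{3.6}$$

**Step 2:** We show that $U$ has no fixed point and that
$$a_i\in U^{n_i}(K),\ n_i\to\infty\quad\Longrightarrow\quad a_i\rightharpoonup0\ \text{in }L^2.\tag{3.7}$$

Let $\{a_i\}\subset K$ satisfy $\|Ua_i-a_i\|_1\to0$. These functions are uniformly bounded, so $\|Ua_i-a_i\|_2\to0$ as well. By (3.3), for $j\ge1$,
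$$(Q_{j-1}-Q_j)(Ua-a)=2^{-j}(R_ja+Q_ja-2Q_{j-1}a).$$
Thus, for each fixed $j$,
$$\big\|Q_{j-1}a_i-\tfrac12(R_ja_i+Q_ja_i)\big\|_2\to0.$$
By (3.2), $\langle R_ja,Q_ja\rangle=\|Q_ja\|_2^2$, and so
$$\big\|\tfrac12(R_ja+Q_ja)\big\|_2^2=\tfrac14+\tfrac34\|Q_ja\|_2^2.$$
Consequently the numbers $\beta_j=\limsup_i(1-\|Q_ja_i\|_2^2)\in[0,1]$ satisfy $\beta_{j-1}=\frac34\beta_j$ for all $j\ge1$. They must all vanish. Hence $\|a_i\|_2\to1$ and
$$\|a_i-Q_ja_i\|_2^2=\|a_i\|_2^2-\|Q_ja_i\|_2^2\to0.$$
Every weak cluster point $a$ of $\{a_i\}$ therefore satisfies $a=Q_ja$ for all $j$, so $a=0$.

We have shown that $a_i\rightharpoonup0$ and $\|a_i\|_2\to1$. No constant sequence has both properties, so $U$ has no fixed point. Assertion (3.7) follows from (3.6).

**Step 3:** We embed $K$ nonlinearly into a space $\ell_\infty(\Gamma)$.

For $0<s\le4$ put
$$\gamma_n(s)=\Big(1+\nu_n\frac{\zeta(s)}s\Big)^{1/5},\qquad\kappa_n=\min\Big\{2,\inf_{0<r\le4}\gamma_n(r)\Big\},\qquad\tau_n(s)=\frac{(\kappa_n-1)s}2.$$
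Each $\gamma_n$ is continuous, exceeds $1$, and tends to $\infty$ as $s\to0$. Hence $1<\kappa_n\le2$ and $0<\tau_n(s)\le2$.

Let
$$A_n=\{f\in L^2:\ |\langle f,h\rangle|\le q_n(h)\ \text{for all }h\in L^2\}.$$
This is a subset of $B_{L^2}$, and $q_n(h)=\sup_{f\in A_n}|\langle f,h\rangle|$ by the Hahn–Banach theorem. For $\tau\ge0$ let
$$\sigma_\tau(r)=\operatorname{sgn}(r)\max\{|r|-\tau,0\}.$$
This function is $1$-Lipschitz, vanishes on $[-\tau,\tau]$, and satisfies $|\sigma_\tau(r)-r|\le\tau$. It is jointly continuous in $(\tau,r)$.

Put $\Gamma=\{(n,s,f):n\ge1,\ 0<s\le4,\ f\in A_n\}$ and define $\Phi:K\to\ell_\infty(\Gamma)$ by
$$\Phi(a)(n,s,f)=\frac{\sigma_{\tau_n(s)}(\langle f,a\rangle)}{\gamma_n(s)}.$$
Then
$$\Phi(0)=0,\qquad\|\Phi(a)-\Phi(a')\|_\infty\le\|a-a'\|_1.\tag{3.8}$$
So the closed linear span $Y$ of $\Phi(K)$ is separable, and $\Phi(K)\subset B_Y$.

For $z\in Y$ write $p_n(z)=\sup_{s,f}|z(n,s,f)|$. We have $p_n(\Phi(a))\le q_n(a)$ and $p_n\le\|\cdot\|_\infty$. Thus (3.5) gives
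$$p_n(z)\to0,\quad\forall z\in Y.\tag{3.9}$$
Since every threshold $\tau_n(s)$ is positive, (3.7) shows that for each $g\in\Gamma$ there is an integer $n(g)$ with
$$\Phi(a)(g)=0,\quad\forall a\in U^n(K),\ n\ge n(g).\tag{3.10}$$

**Step 4:** We define $C$ and $T$ and prove (iv).

Let $C$ be the closed convex hull of $\Phi(K)$ in $Y$. Call $b\in K$ a *barycenter* of $x\in C$ if
$$|\gamma_n(s)\,x(n,s,f)-\langle f,b\rangle|\le\tau_n(s),\quad\forall(n,s,f)\in\Gamma.\tag{3.11}$$
A convex combination $\sum\lambda_i\Phi(a_i)$ has the barycenter $\sum\lambda_ia_i$. Condition (3.11) survives norm limits in $x$ together with weak limits in $b$. Since $K$ is weakly compact, every $x\in C$ has a barycenter.

If $b,b'$ are barycenters of $x,y$, then (3.5) and (3.11) give
$$\|U^nb-U^nb'\|_1\le q_n(b-b')\le\gamma_n(s)\,p_n(x-y)+(\kappa_n-1)s,\qquad0<s\le4.\tag{3.12}$$
Take $x=y$ and $n=1$, and let $s\to0$. This shows that $Ub$ is the same for all barycenters $b$ of $x$. We may therefore define
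$$Tx=\Phi(Ub).$$
Since $Ub$ is a barycenter of $Tx$, induction gives
$$T^nx=\Phi(U^nb),\qquad n\ge1.\tag{3.13}$$
If $Tx=x$, then both $b$ and $Ub$ are barycenters of $x$. Hence $U(Ub)=Ub$, contrary to Step 2. This proves (iv).

**Step 5:** We show that the following normalized differences form a relatively weakly compact set.

Let $W_n$ consist of all vectors
$$w=\frac{\Phi(a)-\Phi(a')}{s\,\gamma_n(s)^4},\quad\text{where }a,a'\in U^n(K),\ \ 0<s\le4,\ \ \|a-a'\|_1\le s\,\gamma_n(s)^3.\tag{3.14}$$
By (3.8), such a vector satisfies
$$\|w\|_\infty\le\gamma_n(s)^{-1}\le1.\tag{3.15}$$
We apply Lemma 2.4 to $W=\Phi(K)\cup\bigcup_nW_n$. Take $w_i\in W$ and $g_j=(m_j,r_j,f_j)\in\Gamma$ for which both iterated limits exist. We may pass to subsequences freely. So assume that
$$\gamma_{m_j}(r_j)^{-1}\to c,\qquad\tau_{m_j}(r_j)\to\tau,\qquad r_j\to r,\qquad f_j\rightharpoonup f,$$
and that $m_j$ is constant or tends to $\infty$. For $a\in K$ put
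$$\psi(a)=\lim_j\Phi(a)(g_j)=c\,\sigma_\tau(\langle f,a\rangle).$$
The function $\psi$ and all the functions $\Phi(\cdot)(g_j)$ are weakly continuous on $K$. Hence, whenever $a_i\rightharpoonup a$ in $K$,
$$\lim_i\lim_j\Phi(a_i)(g_j)=\psi(a)=\lim_j\lim_i\Phi(a_i)(g_j).\tag{3.16}$$

We also claim that
$$\psi\ \text{vanishes on a relative weak neighborhood of }0\text{ in }K.\tag{3.17}$$
If $m_j\to\infty$, then $\psi=0$ by (3.9). If $m_j$ is constant and $r=0$, then $c=0$. If $m_j$ is constant and $r>0$, then $\tau>0$. So (3.17) holds in each case.

If infinitely many $w_i$ lie in $\Phi(K)$, the iterated limits agree by (3.16). Otherwise, write $w_i$ as in (3.14), with data $n_i,a_i,a_i',s_i$. We may assume that $\{a_i\}$ and $\{a_i'\}$ converge weakly and that one of the following cases occurs.

*Case 1: $n_i$ is constant and $s_i\to s>0$.* The denominators converge to a positive number, so the iterated limits agree by (3.16).

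*Case 2: $n_i$ is constant and $s_i\to0$.* By (3.15), $\|w_i\|_\infty\to0$, so both limits are $0$.

*Case 3: $n_i\to\infty$.* By (3.10), $\lim_iw_i(g_j)=0$ for every $j$. On the other hand,
$$\lim_jw_i(g_j)=\frac{\psi(a_i)-\psi(a_i')}{s_i\,\gamma_{n_i}(s_i)^4}.$$
By (3.7) and (3.17), the numerator is exactly $0$ for large $i$. Again both limits are $0$.

Thus $W$ is relatively weakly compact.

**Step 6:** We construct $E$ and prove (i)–(iii).

By the Krein–Šmulian theorem, the closed absolutely convex hull $V$ of $W$ is weakly compact, and $C\subset V\subset B_Y$. Lemma 2.5 gives a separable reflexive space $(E,|\cdot|)$ with $V\subset B_E\subset B_Y$. The set $C$ is closed in $E$, because the inclusion $E\subset Y$ is continuous.

Let $G_n\subset B_{E^*}$ be the set of evaluations at the points $(n,s,f)\in\Gamma$. By (3.9), these sets satisfy the hypothesis of Lemma 2.7. So do the sets $W_n$. Indeed, if $w_i\in W_{n_i}$ and $n_i\to\infty$, then every weak cluster point of $\{w_i\}$ in $E$ vanishes on $\Gamma$ by (3.10). By reflexivity, $w_i\rightharpoonup0$. Let $N$ be the norm given by Lemma 2.7 for our numbers $\kappa_n$.

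Since $E$ is separable, countably many evaluations, say at $g_1,g_2,\ldots\in\Gamma$, separate its points. Define
$$\|z\|^2=N(z)^2+\sum_{k\ge1}\delta_k\,z(g_k)^2,\qquad\delta_k=2^{-k}\min_{n\le n(g_k)}(\kappa_n-1).$$
The added term is a continuous quadratic form, so (i) follows from Remark 2.3. Also $\|z\|^2\le3|z|^2$, so $\operatorname{diam}C\le4$.

For $w\in W_n$, only indices $k$ with $n(g_k)>n$ contribute to the sum. Hence $\|w\|^2\le\kappa_n+(\kappa_n-1)\le\kappa_n^2$. Together with (2.2), this gives
$$\|w\|\le\kappa_n\quad(w\in W_n),\qquad p_n(z)\le\kappa_n\|z\|\quad(z\in E).\tag{3.18}$$
Consequently, if $a,a'\in U^n(K)$, $0<s\le4$ and $\|a-a'\|_1\le s\gamma_n(s)^3$, then
$$\|\Phi(a)-\Phi(a')\|\le\kappa_ns\,\gamma_n(s)^4\le s\,\gamma_n(s)^5=s+\nu_n\zeta(s).\tag{3.19}$$

Now let $x\ne y$ in $C$ have barycenters $b,b'$. Put $s=\|x-y\|$ and $\gamma=\gamma_n(s)$. By (3.12) and (3.18),
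$$\|U^nb-U^nb'\|_1\le(\gamma\kappa_n+\kappa_n-1)s\le(\gamma^2+\gamma-1)s\le\gamma^3s.$$
The last inequality holds because $\gamma^3-\gamma^2-\gamma+1=(\gamma-1)^2(\gamma+1)$. Thus (3.13) and (3.19) give (ii).

Finally, by (3.6) we may apply (3.19) to $a=U^{n+1}b$, $a'=U^nb$ and $s=2/(n+1)$. We get
$$\sup_{x\in C}\|T^{n+1}x-T^nx\|\le\frac2{n+1}+\nu_n\zeta\Big(\frac2{n+1}\Big)\to0,$$
which is (iii). ∎

Given positive numbers $\mu_n$, choose $\zeta(t)=\sqrt t$ and $\nu_n=\min\{\mu_n/2,1/n\}$ in Theorem 3.1. Together with Kirk's theorem [7], this gives the following corollary.

**Corollary 3.2.** *For every positive null sequence $\{\mu_n\}$ there is a separable reflexive Banach space $E$ with normal structure such that:*

(a) *every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point;*

(b) *some nonempty bounded closed convex set $C\subset E$ has a uniformly continuous, uniformly asymptotically regular, fixed point free self-mapping $T$ with*
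$$\|T^nx-T^ny\|\le\|x-y\|+\mu_n,\quad\forall x,y\in C,\ n\ge1.$$

*In particular, $T$ is asymptotically nonexpansive in the intermediate sense and of asymptotically nonexpansive type.*

The gauge $\zeta(t)=t\log(e+1/t)$ shows how close the example comes to (1.2).

**Corollary 3.3.** *For every positive null sequence $\{\nu_n\}$ there is a fixed point free self-mapping $T$ of a nonempty bounded closed convex set in a reflexive space with normal structure such that*
$$\|T^nx-T^ny\|\le\Big(1+\nu_n\log\big(e+\|x-y\|^{-1}\big)\Big)\|x-y\|,\qquad x\ne y,\ n\ge1.$$

The next theorem shows that the space in Theorem 3.1 has no equivalent asymptotically uniformly smooth norm. Condition (1.1) in its statement refers to the original norm.

**Theorem 3.4.** *Let $E$ be a Banach space with an equivalent asymptotically uniformly smooth norm, and let $C\subset E$ be nonempty, convex and weakly compact. If $T:C\to C$ is closed, uniformly asymptotically regular and totally asymptotically nonexpansive, then $F(T)\ne\emptyset$.*

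*Proof.* Put
$$D=\operatorname{diam}C,\qquad e_n=\nu_n\zeta(D)+\mu_n,\qquad\eta_n=\sup_{x\in C}\|T^{n+1}x-T^nx\|.$$
Then $e_n\to0$, the sequence $\{\eta_n\}$ decreases to $0$, and
$$\|T^mx-T^my\|\le\|x-y\|+e_m,\qquad\|T^mz-z\|\le m\eta_n\quad(z\in T^n(C)).\tag{3.20}$$
The sets $T^n(C)$ decrease, so $r(x)=\lim_n\operatorname{dist}(x,T^n(C))$ exists. The function $r$ is $1$-Lipschitz.

**Step 1:** We show that for $x\in C$ and $\varepsilon>0$ there is $x'\in C$ with
$$r(x')\le\varepsilon,\qquad\|x'-x\|\le2r(x)+\varepsilon.\tag{3.21}$$

Take $k$ from Lemma 2.8 with $L=2D+1$, and put $\delta=\min\{\varepsilon,1/(5k)\}$. Choose an infinite set $\mathbb M$ such that $\sum_{m\in\mathbb M}e_m\le\delta$ and $m\eta_{m'}\le\delta$ for all $m<m'$ in $\mathbb M$. For $(m_1,\dots,m_k)\in[\mathbb M]^k$ define, for $i=k,\dots,1$,
$$z_{k+1}=x,\qquad z_i=T^{m_i}\big(\lambda_ix+(1-\lambda_i)z_{i+1}\big),\qquad\lambda_i=\frac1{k-i+1}.$$
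Put $h(m_1,\dots,m_k)=z_1\in T^{m_1}(C)$.

For $i<k$, comparison with $T^{m_i}z_{i+1}$ and (3.20) give $\|z_i-z_{i+1}\|\le\lambda_iD+2\delta$. This is also true for $i=k$, since $\lambda_k=1$. Changing $m_i$ leaves $z_{i+1}$ unchanged, so it moves $z_i$ by at most $2\lambda_iD+4\delta$. Since $\prod_{j<i}(1-\lambda_j)=(k-i+1)/k$, it follows from (3.20) that $z_1$ moves by at most
$$\frac{k-i+1}k(2\lambda_iD+4\delta)+\delta\le\frac{2D}k+5\delta\le\frac Lk.$$
Lemma 2.8 now gives $x'=h_0\in C$ with $r(x')\le\varepsilon$.

Choose $y_n\in T^n(C)$ with $\|y_n-x\|\to r(x)$, and put $\rho(z)=\limsup_n\|y_n-z\|$. The function $\rho$ is convex, and $\rho(T^mz)\le\rho(z)+e_m$ by (3.20). Hence $\rho(z_1)\le r(x)+\delta$, and
$$\|z_1-x\|\le\rho(z_1)+\rho(x)\le2r(x)+\varepsilon.$$
This bound passes to the weak closure of the range of $h$, which proves (3.21).

**Step 2:** We find a fixed point.

By (3.21), there is a sequence $\{x_j\}\subset C$ with $r(x_j)\le2^{-j}$ and $\|x_{j+1}-x_j\|\le3\cdot2^{-j}$. Its limit $p\in C$ satisfies $r(p)=0$. So there are $w_n\in T^n(C)$ with $w_n\to p$. Since $\|Tw_n-w_n\|\le\eta_n$, we also have $Tw_n\to p$. Closedness of $T$ gives $Tp=p$. ∎

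## 4. An Example with the Linear Gauge

The proof of Theorem 3.1 needs $\gamma_n(s)\to\infty$ as $s\to0$ in Step 5, so it does not cover (1.2). If only weak compactness of $C$ is required, the subgraph idea and Remark 2.3(3) give an explicit asymptotically nonexpansive counterexample.

**Example 4.1.** Let $k_n>1$ and $k_n\to1$. Take $\Omega$ as in Section 3, and let $C=\{x\in L^1(\Omega):|x|\le1\}$. This set is convex and weakly compact. Define $S:C\to C$ by
$$(Sx)(t_1,t_2,\dots)=\operatorname{sgn}(t_1)\,\operatorname{sgn}\big(x(t_3,t_4,\dots)-t_2\big).$$
By (3.1), $S$ is an isometry for $\|\cdot\|_1$. Since $|Sx|=1$ almost everywhere, induction gives
$$S^nx=\operatorname{sgn}(t_1t_3\cdots t_{2n-1})\,\operatorname{sgn}\big(x(t_{2n+1},t_{2n+2},\dots)-t_{2n}\big).$$

List all monomials in the coordinates, including $1$, as $f_1,f_2,\dots$. They separate the points of $L^1(\Omega)$, and $|f_j|\le1$. The function $S^nx$ is odd in $t_{2n-1}$. Hence there are integers $n_j$ such that
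$$\int_\Omega f_j\,S^nx=0,\quad\forall x\in C,\ n\ge n_j.\tag{4.1}$$
A fixed point of $S$ would be $0$ by (4.1), which is impossible because $|Sx|=1$.

Now put
$$\|z\|^2=\|z\|_1^2+\sum_{j\ge1}\delta_j\Big(\int_\Omega f_jz\Big)^2,\qquad\delta_j=2^{-j}\min_{n\le n_j}(k_n^2-1).$$
This is an equivalent norm on $L^1(\Omega)$. By Remark 2.3(3), it is uniformly convex in every direction and has normal structure. By (4.1),
$$\|S^nx-S^ny\|^2\le\Big(1+\sum_{j:\,n_j>n}\delta_j\Big)\|x-y\|_1^2\le k_n^2\|x-y\|^2.$$
Thus $S$ is a fixed point free asymptotically nonexpansive self-mapping of a weakly compact convex set with normal structure.

## References

[1] Ya.I. Alber, C.E. Chidume, H. Zegeye, Approximating fixed points of total asymptotically nonexpansive mappings, Fixed Point Theory Appl. (2006) Article ID 10673.

[2] K. Goebel, W.A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972) 171–174.

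[3] R. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math. 65 (1993) 169–179.

[4] W.A. Kirk, Fixed point theorems for non-Lipschitzian mappings of asymptotically nonexpansive type, Israel J. Math. 17 (1974) 339–346.

[5] S.S. Chang, L. Wang, X.R. Wang, C.K. Chan, Strong convergence theorems for Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces, Appl. Math. Comput. 228 (2014) 38–48.

[6] K. Jantakarn, A. Kaewcharoen, Strong convergence theorem for generalized mixed equilibrium problem and Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces, Thai J. Math. 21 (2023) 153–169.

[7] W.A. Kirk, A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly 72 (1965) 1004–1006.

[8] H.K. Xu, Existence and convergence for fixed points of mappings of asymptotically nonexpansive type, Nonlinear Anal. 16 (1991) 1139–1146.

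[9] G. Li, B. Sims, Fixed point theorems for mappings of asymptotically nonexpansive type, Nonlinear Anal. 50 (2002) 1085–1091.

[10] A. Wiśnicki, The super fixed point property for asymptotically nonexpansive mappings, Fund. Math. 217 (2012) 265–277.

[11] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, September 24, 2026, github.com/openai/math.

[12] Every Banach space isomorphic to $c_0$ has the weak fixed point property, preprint (2026), arXiv:2612.09234.

[13] D.E. Alspach, A fixed point free nonexpansive map, Proc. Amer. Math. Soc. 82 (1981) 423–424.

[14] P.K. Lin, A uniformly asymptotically regular mapping without fixed points, Canad. Math. Bull. 30 (1987) 481–483.

[15] N.J. Kalton, Coarse and uniform embeddings into reflexive spaces, Q. J. Math. 58 (2007) 393–414.

[16] F. Baudier, G. Lancien, Tight embeddability of proper and stable metric spaces, Anal. Geom. Metr. Spaces 3 (2015) 140–156.

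[17] N.J. Kalton, N.L. Randrianarivony, The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$, Math. Ann. 341 (2008) 223–237.

[18] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[19] V. Zizler, On some rotundity and smoothness properties of Banach spaces, Dissertationes Math. 87 (1971).

[20] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, Amer. J. Math. 74 (1952) 168–186.

[21] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

[22] E. Asplund, Averaged norms, Israel J. Math. 5 (1967) 227–233.
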